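\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}
\title{Ergodicity of the mixed preconditioned Crank--Nicolson algorithm with dimension-free two-sided rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate from both sides the spectral gap of the mixed preconditioned Crank--Nicolson (MpCN) algorithm for an arbitrary target density. Up to constants, it lies between the powers $1+\eta$ and $1-\eta$ of the gap of an explicit random-walk Metropolis chain on the integers, for any $\eta>0$. The target of this chain consists of quantiles of the density on thin spherical shells, and $\eta=0$ is allowed if these are unimodal. The constants are polynomial in the smallest acceptance probability and do not depend on the dimension. The geometric ergodicity theorem of Kamatani follows under weaker assumptions. For the Student distribution on $\mathbb{R}^d$ with $\nu$ degrees of freedom, the gap has exact order $\min\{1,\nu/d,\nu^2/d\}$.
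\end{abstract}

\section{Introduction}

Posterior distributions often have many coordinates and heavy tails, and both features slow down Markov chain Monte Carlo. The random-walk Metropolis (RWM) algorithm is geometrically ergodic only if the target has an exponential moment \citep{JT}. One remedy is a change of variables \citep{JG}. Another is the mixed preconditioned Crank--Nicolson (MpCN) algorithm of \citet{K18}, whose proposal is scale invariant.

\citet[Theorem 1]{K17} proved that MpCN is geometrically ergodic for two classes of densities: regularly varying ones with a spherically symmetric limit, and rapidly varying ones with the curvature condition of \citet{JH}. His key observation is that the proposal moves $\log\|x\|$ as a symmetric random walk. That theorem gives no rate, and leaves non-symmetric heavy tails open. The dimension was treated separately in \citet{K18}, where ergodic averages for scale mixtures of normal distributions are shown to converge on the time scale $d$ as $d\to\infty$. This limit theorem does not give a spectral gap. A matrix version of MpCN was studied by \citet{BK}.

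Non-asymptotic bounds are known for other algorithms. See \citet{HSV} and \citet{ALPW} for pCN and RWM, \citet{RS} for polar slice sampling, and \citet{MFY} and \citet{BM} for heavy-tailed targets after a transformation. \citet{KR} transfer a spectral gap from a reversible proposal to the Metropolis kernel, but they need a proposal with an invariant probability measure, which MpCN lacks. Closest in spirit is \citet{Qin}, who gives one-sided bounds for RWM, proximal and Gibbs samplers on scale mixtures of strongly log-concave laws, through an auxiliary chain for the scale.

In this paper we estimate the rate of MpCN from both sides, for every target and uniformly in the dimension. Without spherical symmetry, the norm of the chain is in general not a Markov chain. We show that a one-dimensional RWM chain governs the rate nevertheless.

Let $P$ be the MpCN kernel with parameter $\rho\in(0,1)$ for the target $\Pi(\dif x)=\pi(x)\dif x$ on $\mathbb{R}^d$, $d\ge2$. Let $\Gap(P)$ be its spectral gap, and let $a$ be the $\Pi$-essential infimum over $x$ of the probability of accepting a move from $x$. Put
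\begin{align*}
t(x)=\sqrt d\,\log\|x\|,\qquad S_n=\{x;\ n\le t(x)<n+1\}\quad(n\in\mathbb{Z}).
\end{align*}
Normalize $\mu(\dif x)\propto\|x\|^{-d}\dif x$ by $\mu(S_n)=1$, and let $q=\dif\Pi/\dif\mu\propto\|x\|^d\pi(x)$. The \textbf{profile} of $\Pi$ at level $\delta\in(0,1)$ is the sequence of upper quantiles
\begin{align*}
h_n=\sup\{s\ge0;\ \mu(S_n\cap\{q\ge s\})\ge\delta\}.
\end{align*}
Let $\lambda$ be the largest number in $[0,1]$ such that
\begin{align}\label{eq:lambda}
\lambda\min_{z\in\mathbb{R}}\sum_nh_n(u_n-z)^2\le\sum_{n<m}J(m-n)(h_n\wedge h_m)(u_n-u_m)^2
\end{align}
for every bounded sequence $u$, where
\begin{align*}
J(s)=\left(1+\frac{\sinh^2(s/\sqrt d)}{1-\rho}\right)^{-d/2}.
\end{align*}
Up to an absolute factor, $\lambda$ is the spectral gap of the RWM chain on $\mathbb{Z}$ with target proportional to $h$ and increment law proportional to $J$. Write $\kappa=(1-\sqrt\rho)/(1+\sqrt\rho)$. Our main result is as follows. It is proved in Sections \ref{sec:upper} and \ref{sec:lower}.

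\begin{theorem}\label{thm:main}
Let $\pi$ be any probability density on $\mathbb{R}^d$. Then $\Gap(P)\le a$. If $a>0$ and $0<\delta\le(a/10)^{6/\kappa}$, the following bounds hold.
\begin{description}
\item[General class] For each $\eta\in(0,1)$ there is $N$, depending only on $\rho$ and $\eta$, such that
\begin{align*}
\delta^{N}\lambda^{1+\eta}\le\Gap(P)\le\delta^{-N}\lambda^{1-\eta}.
\end{align*}
\item[Unimodal class] Suppose that $K\ge1$ and $h_n\wedge h_m\le Kh_j$ whenever $n<j<m$. Then, with $N$ depending only on $\rho$,
\begin{align*}
K^{-1}\delta^{N}\lambda\le\Gap(P)\le K\delta^{-N}\lambda.
\end{align*}
\end{description}
\end{theorem}

No symmetry, smoothness, convexity or tail condition is assumed. Take $\delta=(a/10)^{6/\kappa}$ and fix $\rho$. Then, along any sequence of targets, $1/\Gap(P)$ is polynomially bounded in $d$ if and only if $1/a$ and $1/\lambda$ are.

In fixed dimension the theorem implies Theorem 1 of \citet{K17}. Moreover, symmetry is no longer needed in the heavy-tailed class, and in the light-tailed class rapid variation can be replaced by a polynomial rate of decrease along one ray (Corollary \ref{cor:classes}). In high dimension it gives the exact order of the gap for Student distributions, and for non-symmetric targets such as binary regression posteriors with a Student prior (Corollary \ref{cor:student}).

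Two features of the statement cannot be removed: $\eta=0$ fails in the general class, and the profile cannot be replaced by the law of $\|x\|$ under $\Pi$ (Section \ref{sec:sharp}). On the other hand, our exponents $N$ are large and diverge as $\rho\to1$, so the theorem is meant for fixed $\rho$.

Section \ref{sec:mpcn} defines the MpCN kernel and proves dimension-free estimates for its proposal. Section \ref{sec:erg} contains the proof of the theorem and its applications.

We write $E=\mathbb{R}^d\setminus\{0\}$ and $n(x)=\lfloor t(x)\rfloor$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$. The normal distribution on $\mathbb{R}^d$ is $N_d(m,\Sigma)$, and $\|\cdot\|_{\mathrm{TV}}$ is the supremum over Borel sets.

\section{The MpCN kernel}\label{sec:mpcn}

\subsection{Metropolis--Hastings kernel and its Dirichlet form}

\begin{definition}[MpCN kernel, \citet{K18}]
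The proposal kernel $Q(x,\cdot)$, $x\in E$, is the law of
\begin{align}\label{eq:proposal}
y=\rho^{1/2}x+(1-\rho)^{1/2}\|x\|\frac{w}{\|\tilde w\|},
\end{align}
where $w,\tilde w\sim N_d(0,I_d)$ are independent. The MpCN kernel $P$ on $\{q>0\}$ moves from $x$ to $y$ with probability $1\wedge\{q(y)/q(x)\}$, and otherwise stays at $x$.
\end{definition}

The vector $w/\|\tilde w\|$ has a density proportional to $(1+\|z\|^2)^{-d}$. A change of variables gives $Q(x,\dif y)=p_\rho(x,y)\mu(\dif y)$, where
\begin{align}\label{eq:density}
p_\rho(x,y)=c_d(1-\rho)^{d/2}\left\{\cosh\frac{t(y)-t(x)}{\sqrt d}-\sqrt\rho\,\frac{\langle x,y\rangle}{\|x\|\|y\|}\right\}^{-d}
\end{align}
and $c_d$ does not depend on $\rho$. This density is symmetric, strictly positive, and bounded by a constant $\bar p=\bar p(d,\rho)$. In the coordinates $(t(x),x/\|x\|)$, the measure $\mu$ is the product of the Lebesgue measure and the uniform distribution on the sphere. In particular, it is invariant under dilations.

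Put $M(\dif x,\dif y)=\mu(\dif x)Q(x,\dif y)$, written $M_\rho$ when the parameter matters. Let $\alpha(x)=\int Q(x,\dif y)\,(1\wedge\{q(y)/q(x)\})$, so that $a$ is the $\Pi$-essential infimum of $\alpha$. The kernel $P$ is $\Pi$-reversible, with Dirichlet form
\begin{align}
\cE(f)&=\frac12\int(f(x)-f(y))^2\,(q(x)\wedge q(y))\,\dif M\notag\\
&=\int\alpha f^2\,\dif\Pi-\int f(x)f(y)\,(q(x)\wedge q(y))\,\dif M.\label{eq:dirichlet}
\end{align}

\subsection{Random walk property}

By (\ref{eq:density}), the increment $t(y)-t(x)$ has a symmetric law which is the same for all $x$. This is the random walk property of \citet{K17}. We need a quantitative version in terms of $J$. The function $\psi=-\log J$ is even, and increasing on $[0,\infty)$.

\begin{lemma}\label{lem:J}
For $\rho\in[0,1)$ we have $\exp\{-s^2/(2(1-\rho))\}\le J(s)\le1/\cosh s$, and $\sqrt\psi$ is subadditive on $[0,\infty)$. In particular,
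\begin{align}\label{eq:subadd}
\psi(s+s')\le\frac{\psi(s)}{1-\zeta}+\frac{\psi(s')}{\zeta}\qquad(s,s'\ge0,\ 0<\zeta<1).
\end{align}
\end{lemma}

\begin{proof}
Choose $\vartheta$ with $\sin^2\vartheta=1-\rho$. Euler's product for the sine gives
\begin{align*}
1+\frac{\sinh^2s}{1-\rho}=\left|\frac{\sin(\vartheta+is)}{\sin\vartheta}\right|^2=\prod_{z:\,\sin z=0}\left(1+\frac{s^2}{(\vartheta-z)^2}\right).
\end{align*}
Hence $G(s)=s^{-2}\log\{1+\sinh^2s/(1-\rho)\}$ decreases on $(0,\infty)$, and $G(0+)=1/(1-\rho)$. Now $\psi(s)=s^2G(s/\sqrt d)/2$. Therefore $\log\cosh s\le s^2G(s)/2\le\psi(s)\le s^2/(2(1-\rho))$. Also $\sqrt{\psi(s)}/s$ decreases, which implies subadditivity. The Cauchy--Schwarz inequality then gives (\ref{eq:subadd}).
\end{proof}

The next proposition compares a long jump with a short jump of an MpCN proposal with a smaller parameter.

\begin{proposition}\label{prop:shift}
For $s\ge0$ let $\rho_s=\rho/\cosh^2(s/\sqrt d)$. If $t(y)\ge t(x)$, then
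\begin{align*}
p_\rho(x,e^{s/\sqrt d}y)\le J(s)\,p_{\rho_s}(x,y),
\end{align*}
and the opposite inequality holds if $t(y)\le t(x)$. In particular,
\begin{align}\label{eq:tail}
Q(x,\{y;\ |t(y)-t(x)|\ge s\})\le J(s).
\end{align}
\end{proposition}

\begin{proof}
Put $\sigma=s/\sqrt d$ and $z=(t(y)-t(x))/\sqrt d$. The difference $\cosh(\sigma+z)-\cosh\sigma\cosh z=\sinh\sigma\sinh z$ is nonnegative for $z\ge0$ and nonpositive for $z\le0$. If we replace $\cosh(\sigma+z)$ by $\cosh\sigma\cosh z$ in the formula for $p_\rho(x,e^\sigma y)$, we obtain
\begin{align*}
\left(\frac{1-\rho}{(1-\rho_s)\cosh^2\sigma}\right)^{d/2}p_{\rho_s}(x,y)=J(s)\,p_{\rho_s}(x,y).
\end{align*}
This proves both inequalities. For (\ref{eq:tail}), integrate the first over $\{t(y)\ge t(x)\}$ and use the symmetry of the increment.
\end{proof}

\subsection{Hypercontractivity property}

Let $X,W$ be independent with the same centered normal law $\gamma$, and put $Y=\rho^{1/2}X+(1-\rho)^{1/2}W$. The hypercontractive inequality of \citet{Nel} and the reverse inequality of \citet{Bor}, in their two-function forms, state that for measurable $f,g\ge0$,
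\begin{align}
\mathbb{E}[f(X)g(Y)]&\le\|f\|_{L^{1+\sqrt\rho}(\gamma)}\|g\|_{L^{1+\sqrt\rho}(\gamma)},\label{eq:nelson}\\
\mathbb{E}[f(X)g(Y)]&\ge\|f\|_{L^{1-\sqrt\rho}(\gamma)}\|g\|_{L^{1-\sqrt\rho}(\gamma)}.\label{eq:borell}
\end{align}
We transfer them to the infinite measure $\mu$. A set $A$ is called \textbf{$\epsilon$-thin} if $\mu(A\cap S_n)\le\epsilon$ for every $n$.

\begin{proposition}\label{prop:hyper}
\begin{enumerate}
\item[(i)] For $g\in L^2(\mu)$ we have $\|Qg\|_\mu^2\le\langle g,Qg\rangle_\mu\le\|g\|_\mu^2$.
\item[(ii)] If $g\in L^2(\mu)$ vanishes outside an $\epsilon$-thin set, then $\langle g,Qg\rangle_\mu\le(3\epsilon)^\kappa\|g\|_\mu^2$.
\item[(iii)] There is an absolute constant $c_0\in(0,1)$ such that for $A\subset S_n$ and $B\subset S_m$,
\begin{align*}
M(A\times B)\ge J(|m-n|+1)\,\{c_0^2\mu(A)\mu(B)\}^{1/(1-\sqrt\rho)}.
\end{align*}
\end{enumerate}
\end{proposition}

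\begin{proof}
Take $\gamma=N_d(0,I_d/d)$, and put $(X_\tau,Y_\tau)=e^{\tau/\sqrt d}(X,Y)$ for $\tau\in\mathbb{R}$. We use the mixture representation of \citet{K18},
\begin{align}\label{eq:mixture}
\int F\,\dif M=\int_{\mathbb{R}}\mathbb{E}[F(X_\tau,Y_\tau)]\,\dif\tau.
\end{align}
To verify it, substitute $s=\tau+t(X)$ for fixed $X,W$. Then $X_\tau=e^{s/\sqrt d}X/\|X\|$, and $Y_\tau$ has the form (\ref{eq:proposal}) with $W/\|X\|$ in place of $w/\|\tilde w\|$. These two vectors have the same law, and the former is independent of $X/\|X\|$.

The law of $X_\tau$ is $\gamma_\tau(\dif x)=\varphi(t(x)-\tau)\mu(\dif x)$, where $\varphi$ is the density of $t(X)$. Thus $\int\gamma_\tau\,\dif\tau=\mu$. We have
\begin{align}\label{eq:phi}
\frac{\varphi(s)}{\varphi(0)}=\exp\left\{\sqrt d\,s-\frac d2\left(e^{2s/\sqrt d}-1\right)\right\}\ge\exp\left(-s^2e^{2|s|}\right),
\end{align}
and $\varphi(0)=2d^{-1/2}(d/2)^{d/2}e^{-d/2}/\Gamma(d/2)\in[1/2,1]$ by Stirling's formula. So $\varphi\ge c_0$ on $[-2,2]$ for an absolute constant $c_0$. Since $\varphi$ is unimodal with mode $0$, its suprema over consecutive unit intervals add up to at most $1+2\varphi(0)\le3$. Hence $\gamma_\tau(A)\le3\epsilon$ for every $\epsilon$-thin set $A$.

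(i) The Ornstein--Uhlenbeck operator is positive semidefinite, so the same is true of the self-adjoint contraction $Q$ by (\ref{eq:mixture}). Thus $Q^2\le Q\le I$.

(ii) By (\ref{eq:nelson}) and H\"older's inequality, $\mathbb{E}[g(X_\tau)g(Y_\tau)]\le(3\epsilon)^\kappa\int g^2\dif\gamma_\tau$, because $2/(1+\sqrt\rho)-1=\kappa$. Now integrate over $\tau$.

(iii) By symmetry assume $m\ge n$. Let $s=m-n+1$ and $B'=e^{-s/\sqrt d}B\subset S_{n-1}$. Proposition \ref{prop:shift} gives $M_\rho(A\times B)\ge J(s)M_{\rho_s}(A\times B')$. For $\tau\in[n-1,n+1]$ we have $\gamma_\tau(A)\ge c_0\mu(A)$ and $\gamma_\tau(B')\ge c_0\mu(B)$. The claim follows from (\ref{eq:borell}) and (\ref{eq:mixture}) with the parameter $\rho_s\le\rho$.
\end{proof}

\section{Ergodicity}\label{sec:erg}

We compare $P$ with the chain on $\mathbb{Z}$ by moving test functions in both directions. Section \ref{sec:upper} extends a sequence to a function on $E$, and Section \ref{sec:lower} reduces a function to a sequence. Comparison with a coarser chain is the idea of the decomposition method \citep{MR}. We do not, however, use the restrictions of $P$ to the shells, which need not have spectral gaps. The idea of deriving a spectral gap from hyperboundedness and a positivity improving property goes back to \citet{Aida} and \citet{Hino}, for finite invariant measures. See also \citet{Mic15}.

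We first collect some basic facts. The \textbf{spectral gap} is $\Gap(P)=\inf\cE(f)/\Var_\Pi(f)$, where the infimum may be taken over nonconstant $f\in L^2(\Pi)$ or only over bounded ones. As in \citet{RU}, the last integral in (\ref{eq:dirichlet}) equals $\int_0^\infty\langle f1_{\{q>s\}},Q(f1_{\{q>s\}})\rangle_\mu\dif s\ge0$. So $P$ is positive semidefinite, and its norm on centered functions is $1-\Gap(P)$. Indicators of small subsets of $\{\alpha<a+\epsilon\}$ show that
\begin{align}\label{eq:gapa}
\Gap(P)\le a,
\end{align}
which is a form of the necessary condition of \citet{RT96}.

The kernel is \textbf{geometrically ergodic} if $\|P^n(x,\cdot)-\Pi\|_{\mathrm{TV}}\le C(x)r^n$ for some $r<1$ and some $\Pi$-a.e.\ finite function $C$. For a reversible, irreducible and aperiodic kernel, this is equivalent to the norm on centered $L^2$ functions being less than one \citep{RR,RT01}. Since $p_\rho>0$, it is equivalent here to $\Gap(P)>0$. More explicitly, if $\alpha(x)\ge a$ then
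\begin{align}\label{eq:tv}
\|P^n(x,\cdot)-\Pi\|_{\mathrm{TV}}\le\left(1+n\sqrt{\bar p/q(x)}\right)(1-\Gap(P))^{n-1}.
\end{align}
Indeed, the first acceptance occurs at time $j$ with probability $(1-\alpha(x))^{j-1}\alpha(x)$, and the accepted state has a $\Pi$-density bounded by $\bar p/(\alpha(x)q(x))$. Apply the $L^2$ bound to the remaining $n-j$ steps, and sum over $j$ using (\ref{eq:gapa}).

For a bounded sequence $u$ and $\theta>0$, put
\begin{align*}
\cV(u)=\min_z\sum_nh_n(u_n-z)^2,\qquad\cD_\theta(u)=\sum_{n<m}J(m-n)^\theta(h_n\wedge h_m)(u_n-u_m)^2,
\end{align*}
so that (\ref{eq:lambda}) reads $\lambda\cV\le\cD_1$. Let $F_n=S_n\cap\{q\ge h_n\}$. By the definition of the profile,
\begin{align*}
\mu(S_n\cap\{q>h_n\})\le\delta\le\mu(F_n),\qquad\delta h_n\le\Pi(S_n).
\end{align*}

In Sections \ref{sec:upper} and \ref{sec:lower} we assume $a>0$ and $\delta\le(a/10)^{6/\kappa}$. We write $A\lesssim B$ if $A\le\delta^{-N}B$, where $N$ depends only on $\rho$ and on the exponent $\theta$ or $\eta$ under discussion. Since $\delta\le1/2$, this notation absorbs constants which depend only on these parameters.

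Let $b=a/3$, and let $L$ be the smallest positive integer with $J(L)\le b$. Then $J(L-1)>b$, so Lemma \ref{lem:J} gives
\begin{align}\label{eq:L}
L\le2/b,\qquad1/J(L)\le e^{1/(1-\rho)}b^{-2}.
\end{align}
Thus $1/b$, $L$ and $1/J(L)$ are all $\lesssim1$. Since $\alpha(x)\le b+Q(x,\{q\ge bq(x)\})$, we obtain from (\ref{eq:tail}) that
\begin{align}\label{eq:good}
Q(x,\{y;\ q(y)\ge bq(x),\ |n(y)-n(x)|\le L\})\ge b\quad\text{for $\Pi$-a.e.\ }x.
\end{align}

\subsection{Upper bound for the spectral gap}\label{sec:upper}

\begin{proposition}\label{prop:upper}
For each $\theta\in(0,1)$ and each bounded sequence $u$, we have $\Gap(P)\,\cV(u)\lesssim\cD_\theta(u)$.
\end{proposition}

The difficulty is that $q$ may be much larger than $h_n$ on a part of $S_n$. We prepare a lemma which says that such parts shrink doubly exponentially with their distance from a shell of comparable quantile. For $k\ge0$, let
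\begin{align*}
D_k=\Big\{x;\ b^kq(x)>\max_{|m-n(x)|\le kL}h_m\Big\},\qquad\epsilon_k=\sup_n\mu(D_k\cap S_n).
\end{align*}

\begin{lemma}\label{lem:thin}
We have $\epsilon_k\le2^{-k}\delta^{(1+\kappa/2)^k}$ for all $k\ge0$. In particular, $h$ is not identically zero.
\end{lemma}

\begin{proof}
The sets $D_k$ decrease, so $\epsilon_k\le\epsilon_0\le\delta$. Fix $n$ and let $B=\{y\in D_k;\ |n(y)-n|\le L\}$. If $x\in D_{k+1}\cap S_n$, the set in (\ref{eq:good}) is contained in $B$. Since $q>0$ on $D_{k+1}$, it follows that $Q1_B\ge b$ holds $\mu$-a.e.\ on $D_{k+1}\cap S_n$. By Proposition \ref{prop:hyper} (i), (ii) and (\ref{eq:L}),
\begin{align*}
b^2\mu(D_{k+1}\cap S_n)\le\|Q1_B\|_\mu^2\le(3\epsilon_k)^\kappa(2L+1)\epsilon_k\le15b^{-1}\epsilon_k^{1+\kappa}.
\end{align*}
Our choice of $\delta$ gives $15b^{-3}\delta^{\kappa/2}\le1/2$. Hence $\epsilon_{k+1}\le\epsilon_k^{1+\kappa/2}/2$, and the bound follows by induction. If $h$ were zero, every $D_k$ would equal $\{q>0\}$, contradicting the bound.
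\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
By the lemma, $k(x)=\min\{k;\ x\notin D_k\}$ is finite $\mu$-a.e. Let $\phi(x)$ be the smallest integer $m$ such that
\begin{align*}
|m-n(x)|\le k(x)L,\qquad h_m\ge b^{k(x)}q(x).
\end{align*}
Our test function is $f(x)=u_{\phi(x)}$.

We first bound its energy. Fix $n<m$, and let
\begin{align*}
G_k=\{(x,y);\ \phi(x)=n,\ \phi(y)=m,\ \max\{k(x),k(y)\}=k\}.
\end{align*}
On $G_k$ we have $q(x)\wedge q(y)\le b^{-k}(h_n\wedge h_m)$, $|n(x)-n|\le kL$ and $|n(y)-m|\le kL$. If $k\ge1$, one of $x,y$ belongs to $D_{k-1}$. Moreover $|t(y)-t(x)|\ge s:=\max\{m-n-2kL-1,0\}$. Both marginals of $M$ equal $\mu$. So, with $\epsilon_{-1}=1$ and by (\ref{eq:tail}),
\begin{align}\label{eq:twobounds}
M(G_k)\le2(2kL+1)\epsilon_{k-1},\qquad M(G_k)\le(2kL+1)J(s).
\end{align}
Define $\zeta\in(0,1)$ by $(1-\zeta)^2=\theta$. Subadditivity gives $\psi(2kL+1)\le(2k+1)^2\psi(L)$, and then (\ref{eq:subadd}) gives
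\begin{align*}
J(s)\le J(m-n)^{1-\zeta}J(L)^{-(2k+1)^2/\zeta}.
\end{align*}
Take the geometric mean of the bounds (\ref{eq:twobounds}) with weights $\zeta$ and $1-\zeta$. By (\ref{eq:L}), there is $N=N(\rho,\theta)$ such that
\begin{align*}
b^{-k}M(G_k)\le J(m-n)^\theta\,\delta^{-N(k+1)^2}\epsilon_{k-1}^\zeta.
\end{align*}
There is also $N'=N'(\rho,\theta)$ such that $\zeta(1+\kappa/2)^{k-1}-N(k+1)^2\ge k-N'$ for all $k\ge1$. By Lemma \ref{lem:thin}, therefore, $\sum_kb^{-k}M(G_k)\lesssim J(m-n)^\theta$. Summing over $n<m$, we obtain
\begin{align}\label{eq:energy}
\cE(f)\lesssim\cD_\theta(u).
\end{align}

Next we bound the variance from below. We have $\mu(F_n\setminus D_1)\ge\delta/2$ by the lemma. For $x\in F_n\setminus D_1$, we have $|\phi(x)-n|\le L$ and $h_{\phi(x)}\ge bq(x)\ge bh_n$. Hence, for every $z$,
\begin{align*}
h_n(u_n-z)^2\le2q(x)(f(x)-z)^2+\frac2b\sum_{m:\,|m-n|\le L}(h_n\wedge h_m)(u_n-u_m)^2.
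\end{align*}
Take $z=\int f\dif\Pi$, average over $F_n\setminus D_1$, and sum over $n$. This gives
\begin{align*}
\cV(u)\le\frac4\delta\Var_\Pi(f)+\frac{4}{bJ(L)}\cD_1(u).
\end{align*}
Multiply by $\Gap(P)\le1$. The claim follows from (\ref{eq:energy}) and $\cD_1\le\cD_\theta$.
\end{proof}

\subsection{Lower bound for the spectral gap}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Let $f$ be a bounded Borel function on $E$, and let $u_n$ be a median of $f$ under the normalized restriction of $\mu$ to $F_n$. Then, for each $\theta>1$,
\begin{align*}
\cD_\theta(u)\lesssim\cE(f),\qquad\Var_\Pi(f)\lesssim\cE(f)+\cV(u).
\end{align*}
\end{proposition}

\begin{proof}
Each of the sets $F_n^\pm=F_n\cap\{\pm(f-u_n)\ge0\}$ has measure at least $\delta/2$. Put $\beta=(c_0\delta/2)^{2/(1-\sqrt\rho)}$, so that $1/\beta\lesssim1$, and put
\begin{align*}
e_{nm}=\int_{S_n\times S_m}(f(x)-f(y))^2(q(x)\wedge q(y))\,\dif M.
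\end{align*}
Then $e_{nm}=e_{mn}$ and $\sum_{n,m}e_{nm}=2\cE(f)$. If $u_n\ge u_m$, restrict the integral to $F_n^+\times F_m^-$. Proposition \ref{prop:hyper} (iii) gives
\begin{align*}
e_{nm}\ge\beta J(|m-n|+1)(h_n\wedge h_m)(u_n-u_m)^2.
\end{align*}
By (\ref{eq:subadd}) with $1-\zeta=1/\theta$, we have $J(k)^\theta\lesssim J(k+1)$ for $k\ge0$. This proves the first inequality.

For the second, let $s_n=\{e_{nn}/(\beta J(1))\}^{1/2}$ and
\begin{align*}
B_n^\pm=\left\{x\in S_n;\ q(x)\le h_n,\ \pm\sqrt{q(x)}\,(f(x)-u_n)>s_n\right\}.
\end{align*}
On $B_n^\pm\times F_n^\mp$ the integrand of $e_{nn}$ exceeds $s_n^2$. If $\mu(B_n^\pm)\ge\delta$, Proposition \ref{prop:hyper} (iii) would give $e_{nn}>\beta J(1)s_n^2=e_{nn}$. Thus $\mu(B_n^\pm)<\delta$, and
\begin{align*}
T=D_0\cup\bigcup_n(B_n^+\cup B_n^-)
\end{align*}
is $3\delta$-thin. Fix $z\in\mathbb{R}$ and let $g=\sqrt q\,|f-z|\in L^2(\mu)$. On $S_n\setminus T$ we have $g\le s_n+\sqrt{h_n}\,|u_n-z|$. Apply (\ref{eq:dirichlet}) to $f-z$, and use $q(x)\wedge q(y)\le\sqrt{q(x)q(y)}$ and Proposition \ref{prop:hyper} (i), (ii):
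\begin{align*}
a\|g\|_\mu^2&\le\cE(f)+\langle g,Qg\rangle_\mu\\
&\le\cE(f)+2\langle g1_T,Q(g1_T)\rangle_\mu+2\|g1_{T^c}\|_\mu^2\\
&\le\cE(f)+2(9\delta)^\kappa\|g\|_\mu^2+4\sum_ns_n^2+4\sum_nh_n(u_n-z)^2.
\end{align*}
Here $2(9\delta)^\kappa\le a/2$ and $\sum_ns_n^2\lesssim\cE(f)$. Since $\Var_\Pi(f)\le\|g\|_\mu^2$, the claim follows by minimizing over $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first assertion is (\ref{eq:gapa}). By Lemma \ref{lem:J}, $\sum_kJ(k)^{1/2}$ is bounded by an absolute constant. Hence $\cD_{1/2}\le C\cV$ with an absolute constant $C$. H\"older's inequality now gives
\begin{align*}
\cD_{1-\eta/2}\le\cD_1^{1-\eta}(C\cV)^\eta,\qquad\cD_1^{1+\eta}\le\cD_{1+\eta/2}\,(C\cV)^\eta.
\end{align*}
By the first of these and Proposition \ref{prop:upper}, $\Gap(P)\lesssim(\cD_1(u)/\cV(u))^{1-\eta}$ whenever $\cV(u)>0$. Together with $\Gap(P)\le1$, this gives $\Gap(P)\lesssim\lambda^{1-\eta}$. By the second, $\lambda^{1+\eta}\cV\lesssim\cD_{1+\eta/2}$. Proposition \ref{prop:lower} then gives $\lambda^{1+\eta}\Var_\Pi(f)\lesssim\cE(f)$. This settles the general class.

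For the unimodal class, put
\begin{align*}
\cD_*(u)=\sum_j(h_j\wedge h_{j+1})(u_{j+1}-u_j)^2\le J(1)^{-2}\cD_2(u).
\end{align*}
We have $h_n\wedge h_m\le K(h_j\wedge h_{j+1})$ for $n\le j<m$. By the Cauchy--Schwarz inequality,
\begin{align*}
\cD_2\le\cD_1\le\cD_{1/2}\le K\sum_{k\ge1}k^2J(k)^{1/2}\,\cD_*\lesssim K\cD_2.
\end{align*}
It remains to apply Proposition \ref{prop:upper} with $\theta=1/2$ and Proposition \ref{prop:lower} with $\theta=2$.
\end{proof}

In the unimodal class, the last display reduces the computation of $\lambda$ to a birth-and-death chain. The gap of such a chain is known up to an absolute factor from discrete Hardy inequalities \citep{Mic99}. We only need the following simple case.

\begin{corollary}\label{cor:hardy}
Let $K\ge1$, $\ell>0$ and $n_0\in\mathbb{Z}$. Suppose that $h_n\le Ke^{-|n-j|/\ell}h_j$ whenever $n_0\le j\le n$ or $n\le j\le n_0$. Then $1/\Gap(P)\lesssim K(1+\ell)^2$.
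\end{corollary}

\begin{proof}
For $n>n_0$,
\begin{align*}
\sqrt{h_n}\,|u_n-u_{n_0}|\le\sqrt K\sum_{j=n_0+1}^ne^{-(n-j)/(2\ell)}\sqrt{h_{j-1}\wedge h_j}\,|u_j-u_{j-1}|,
\end{align*}
and similarly for $n<n_0$. Young's convolution inequality gives $\cV\le K(1+2\ell)^2\cD_*$. Now use $\cD_*\lesssim\cD_2$ and Proposition \ref{prop:lower}.
\end{proof}

\subsection{Ergodicity for regularly and rapidly varying functions}

In this section $d$ is fixed, and we deduce the theorem of \citet{K17} from Theorem \ref{thm:main}. Let $T_\pm(s)=\Pi(\pm t\ge s)$. The necessity part of the next proposition is a conductance version of the tail estimates in \citet{JT} and \citet{K17}.

\begin{proposition}\label{prop:iff}
The MpCN kernel is geometrically ergodic if and only if $a>0$ and there is an integer $R\ge1$ such that
\begin{align}\label{eq:radial}
T_\pm(s+R)\le T_\pm(s)/2\quad\text{for all large }s.
\end{align}
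\end{proposition}

\begin{proof}
Suppose $\Gap(P)>0$. Then $a>0$. If $T_\pm(s)\le1/2$, the indicator of $\{\pm t\ge s\}$ and (\ref{eq:tail}) give
\begin{align*}
\Gap(P)\,T_\pm(s)/2\le T_\pm(s)-T_\pm(s+R)+J(R)T_\pm(s).
\end{align*}
Choose $R$ with $J(R)\le\Gap(P)/4$. Then (\ref{eq:radial}) holds for a multiple of $R$.

Conversely, assume $a>0$ and (\ref{eq:radial}). Take $\delta\le(a/10)^{6/\kappa}$ so small that $\bar p(2L+1)\delta<b$. For $x\in D_1$, the set in (\ref{eq:good}) lies in $D_0$, and so has probability at most $\bar p(2L+1)\delta$. Hence $D_1$ is null, and $\Pi(S_n)\le b^{-1}\max_{|m-n|\le L}h_m$. For fixed $j\ge1$ and all large $n$,
\begin{align*}
\delta h_n\le2^{-j}T_+(n-jR)\le2^{1-j}\sum_{i=0}^{R-1}\Pi(S_{n-jR+i})\le\frac{2^{1-j}R}{b}\max_{|m-n|\le R'}h_m,
\end{align*}
where $R'=jR+L$. The same bound holds as $n\to-\infty$. Take $j$ large. Then, outside a finite set $I$, each $n$ has an index $n'$ with $|n'-n|\le R'$ and $h_{n'}\ge4(2R'+1)h_n$. Therefore
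\begin{align*}
\sum_{n\notin I}h_n(u_n-z)^2&\le2\sum_{n\notin I}h_n(u_n-u_{n'})^2+2\sum_{n\notin I}h_n(u_{n'}-z)^2\\
&\le\frac4{J(R')}\cD_1(u)+\frac12\sum_nh_n(u_n-z)^2.
\end{align*}
Let $z=u_{n_0}$, where $n_0$ maximizes $h$. Since $J>0$, the sum over $I$ is also bounded by a multiple of $\cD_1(u)$. Thus $\lambda>0$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $\pi$ be strictly positive and continuous on $\mathbb{R}^d$. Assume one of the following.
\begin{enumerate}
\item[(a)] For some $v\ne0$, the ratio $\pi(rx)/\pi(rv)$ converges as $r\to\infty$, locally uniformly in $x\in E$, to a positive function $\pi_\infty$ which is homogeneous of degree $-\beta<-d$.
\item[(b)] The function $\pi$ is differentiable, and $\langle x,\nabla\pi(x)\rangle\le-\epsilon\|x\|\|\nabla\pi(x)\|$ for some $\epsilon>0$ and all large $\|x\|$. In addition, $\limsup_{r\to\infty}\pi(srv)/\pi(rv)<s^{-d}$ for one unit vector $v$ and one $s>1$.
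\end{enumerate}
Then $\Gap(P)>0$, and (\ref{eq:tv}) holds for every $x\in E$.
\end{corollary}

The heavy-tailed class of \citet{K17} is (a) with a spherically symmetric $\pi_\infty$. His light-tailed class satisfies (b) with limit zero for every $v$ and $s$.

\begin{proof}
Let $q_-(r)$ and $q_+(r)$ be the minimum and maximum of $q$ on $\{r\le\|x\|\le2r\}$. We first show that, for some $K>1$,
\begin{align}\label{eq:annuli}
\limsup_{r\to\infty}q_+(Kr)/q_-(r)<1.
\end{align}
Under (a), this ratio converges to $CK^{d-\beta}$ with $C$ independent of $K$, so any large $K$ will do.

Under (b), we use a variant of the cone argument of \citet{JH}. Consider a curve $x(z)=e^z\omega(z)$ with $\|\omega\|=1$ and $\|\omega'\|\le\epsilon$. Far from the origin,
\begin{align*}
\frac{\dif}{\dif z}\pi(x(z))=\langle\nabla\pi,x\rangle+\|x\|\langle\nabla\pi,\omega'\rangle\le0.
\end{align*}
Any two directions are joined by an arc of length less than $4$. With $A=e^{4/\epsilon}$, it follows that $\pi(y)\le\pi(x)$ whenever $\|x\|$ is large and $\|y\|\ge A\|x\|$. For $K=2A^2s^j$ and large $r$, this gives
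\begin{align*}
\frac{q_+(Kr)}{q_-(r)}\le(4A^2)^ds^{jd}\,\frac{\pi(2As^jrv)}{\pi(2Arv)}.
\end{align*}
Hence (\ref{eq:annuli}) holds when $j$ is large.

By (\ref{eq:annuli}), there is $\theta<1$ with $q(Kx)\le\theta q(x)$ for large $\|x\|$. Integrating against $\mu$ and iterating, we get (\ref{eq:radial}) for $T_+$. It holds for $T_-$ because $\Pi(\|x\|\le r)\sim cr^d$ as $r\to0$.

The event $1/K\le\|y\|/\|x\|\le2/K$ has a positive proposal probability which does not depend on $x$. On this event, $q(y)/q(x)$ is bounded away from zero: by (\ref{eq:annuli}) for large $\|x\|$, and by continuity and positivity of $\pi$ for bounded $\|x\|$. So $a>0$, and Proposition \ref{prop:iff} applies. Finally, $\alpha$ is continuous on $E$ by (\ref{eq:proposal}) and dominated convergence, so $\alpha\ge a$ everywhere.
\end{proof}

\subsection{Ergodicity in high dimension}

We now use the fact that the constants in Theorem \ref{thm:main} do not depend on $d$. The weight $H$ below may vanish on most of each sphere, so the target need not be a bounded perturbation of a symmetric one.

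\begin{proposition}\label{prop:logconcave}
Let $\pi_0$ be a spherically symmetric probability density under which $\log\|x\|$ has a log-concave density with variance $\sigma^2$. Let $\pi\propto H\pi_0$ with $0\le H\le1$, and let $\epsilon\in(0,1/2]$. Suppose that $H\ge\epsilon$ on at least a fraction $\epsilon$ of every sphere centered at the origin, and that $a\ge\epsilon$. Then, with $N$ depending only on $\rho$,
\begin{align*}
\frac{\epsilon^N}{1+d\sigma^2}\le\Gap(P)\le\frac{\epsilon^{-N}}{1+d\sigma^2}.
\end{align*}
\end{proposition}

\begin{proof}
Let $q_0$ be the upper semicontinuous density of $t(x)$ under $\pi_0$. The proposal commutes with dilations, so we may assume that $q_0$ attains its maximum $1/\ell$ at $0$. By monotonicity on each side of $0$, $q_0(\pm e\ell)\le q_0(0)/e$. Log-concavity then gives
\begin{align}\label{eq:decay}
q_0(s)\le\frac{q_0(s-s')}{q_0(0)}\,q_0(s')\le e^{1-|s-s'|/(e\ell)}q_0(s')
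\end{align}
for $s'$ between $0$ and $s$. A density bounded by $1/\ell$ has variance at least $\ell^2/12$. Together with (\ref{eq:decay}) for $s'=0$, this shows that $\ell^2/12\le d\sigma^2\le C\ell^2$ with an absolute constant $C$.

We have $q(x)=H(x)q_0(t(x))/Z$, where $\epsilon^2\le Z\le1$. Thus $\epsilon^4\ell^2/12\le\Var_\Pi(t)<\infty$. By (\ref{eq:tail}), $\cE(t)\le\int_0^\infty sJ(s)\dif s\le2$. These estimates and $\Gap(P)\le1$ give the upper bound.

For the lower bound, take $\delta=(\epsilon/10)^{6/\kappa}\le\epsilon$. Then $\epsilon q_0(n+1)\le Zh_n\le q_0(n)$ for $n\ge0$, and $\epsilon q_0(n)\le Zh_n\le q_0(n+1)$ for $n\le-1$. By (\ref{eq:decay}),
\begin{align*}
h_n\le\epsilon^{-1}e^{1-(|n-j|-1)/(e\ell)}h_j\qquad(0\le j<n\ \text{ or }\ n<j\le-1).
\end{align*}
Choose $n_0\in\{-1,0\}$ with the larger value of $h$. Corollary \ref{cor:hardy} then applies with $K=e^3/\epsilon$ and with $1+e\ell$ in place of $\ell$.
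\end{proof}

To check the condition on $a$, we use a form of the expression for $\|y\|^2$ in \citet{K17}. In (\ref{eq:proposal}), put $U=\sqrt d\log(\|w\|/\|\tilde w\|)$ and $V=\sqrt d\,\langle w/\|w\|,x/\|x\|\rangle$. Then
\begin{align}\label{eq:UV}
\frac{\|y\|^2}{\|x\|^2}-1=2(1-\rho)e^{U/\sqrt d}\left(\sinh\frac U{\sqrt d}+\sqrt{\frac\rho{1-\rho}}\,\frac V{\sqrt d}\right).
\end{align}
Here $\mathbb{E}[V^2]=1$, and $U$ is independent of $w/\|w\|$. The density of $U$ is proportional to $\cosh(s/\sqrt d)^{-d}$. By Lemma \ref{lem:J} with $\rho=0$, it is at least $e^{-s^2/2}/4$.

\begin{corollary}\label{cor:student}
Let $\nu>0$, let $v_1,\ldots,v_m\in\mathbb{R}^d$, and let $F$ be a distribution function. Consider
\begin{align*}
\pi(x)\propto\left(1+\frac{\|x\|^2}\nu\right)^{-(d+\nu)/2}\prod_{i=1}^mF(\langle v_i,x\rangle).
\end{align*}
Suppose that $F(0)^m\ge\epsilon>0$, and that the cone $\mathcal{K}=\{x;\ \langle v_i,x\rangle\ge0\text{ for all }i\}$ covers at least a fraction $\epsilon$ of the unit sphere. Then there is $C$, depending only on $\rho$ and $\epsilon$, such that
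\begin{align*}
C^{-1}\min\left\{1,\frac\nu d,\frac{\nu^2}d\right\}\le\Gap(P)\le C\min\left\{1,\frac\nu d,\frac{\nu^2}d\right\}.
\end{align*}
\end{corollary}

The case $m=0$ is the Student distribution. Other choices give skewed and sign-constrained Student distributions, and logistic or probit posteriors for separable data. The constant does not depend on the lengths of the $v_i$.

\begin{proof}
Let $\pi_0$ be the Student density and $H$ the product, so that $H\ge\epsilon$ on $\mathcal{K}$. The density $q_0$ of $t(x)$ under $\pi_0$ is log-concave, with mode $t_0=\sqrt d\log\sqrt d$. By $\log(1+z)\le z$ and (\ref{eq:phi}),
\begin{align}\label{eq:flat}
\log\frac{q_0(t_0+s)}{q_0(t_0)}=\sqrt d\,s-\frac{d+\nu}2\log\left(1+\frac{d\,(e^{2s/\sqrt d}-1)}{d+\nu}\right)\ge-s^2e^{2|s|}.
\end{align}
Under $\pi_0$, the variable $\|x\|^2/\nu$ is a ratio of independent chi-squared variables with $d$ and $\nu$ degrees of freedom. Hence
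\begin{align*}
4\sigma^2=\sum_{j\ge0}(j+d/2)^{-2}+\sum_{j\ge0}(j+\nu/2)^{-2},
\end{align*}
and $1+d\sigma^2$ is within an absolute factor of $1+d/\nu+d/\nu^2$. By Proposition \ref{prop:logconcave}, it remains to bound $a$ from below in terms of $\rho$ and $\epsilon$.

If $w\in\mathcal{K}$, then $\langle v_i,y\rangle\ge\min\{0,\langle v_i,x\rangle\}$ for each $i$, and so $H(y)\ge F(0)^mH(x)\ge\epsilon H(x)$. The event $\{w\in\mathcal{K},\ V^2\le2/\epsilon\}$ has probability at least $\epsilon/2$. On this event, (\ref{eq:UV}) shows that $\pm U\ge\{2\rho/(\epsilon(1-\rho))\}^{1/2}$ implies $\pm(t(y)-t(x))\ge0$. Using the independence of $U$ and then (\ref{eq:tail}), we find $c,R>0$, depending only on $\rho$ and $\epsilon$, such that
\begin{align*}
\mathbb{P}\big(w\in\mathcal{K},\ 0\le\pm(t(y)-t(x))\le R\big)\ge c
\end{align*}
for each sign. Choose the sign which points from $t(x)$ toward $t_0$. On the last event, either $t(y)$ lies between $t(x)$ and $t_0$, or $|t(y)-t_0|\le R$. By unimodality and (\ref{eq:flat}), in both cases $q(y)/q(x)\ge\epsilon\exp(-R^2e^{2R})$. This gives the required bound on $a$.
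\end{proof}

\subsection{Sharpness of the main result}\label{sec:sharp}

By (\ref{eq:UV}), $t(y)-t(x)=(1-\rho)U+\sqrt{\rho(1-\rho)}\,V+o(1)$ as $d\to\infty$, uniformly for bounded $U$ and $V$. Also $\mathbb{P}(w_1\ge0,\ |V|\le2)\ge1/4$. Hence there is $c=c(\rho)>0$ such that
\begin{align}\label{eq:interval}
\mathbb{P}(w_1\ge0,\ t(y)-t(x)\in I)\ge c
\end{align}
for all large $d$, all $x$, and all intervals $I\subset[-2,2]$ of length $1/4$. In both examples below, $\delta=(c/10)^{6/\kappa}$, $\ell\ge2$ is an integer, and $d$ is large depending on $\ell$.

\begin{example}[$\eta=0$ fails in the general class]
Let $q=2$ on $\{0\le t<1/4\}\cup\{\ell+3/4\le t<\ell+1\}$, and $q=0$ elsewhere. Then $a\ge c$ by (\ref{eq:interval}). The profile equals $2$ at $0$ and $\ell$, and vanishes elsewhere, so $\lambda=2J(\ell)$. The indicator of one component gives $\Gap(P)\le2J(\ell+1/2)$. Since $J(s)\to\exp\{-s^2/(2(1-\rho))\}$ as $d\to\infty$, the ratio $\Gap(P)/\lambda$ can be made arbitrarily small while $\delta$ stays fixed.
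\end{example}

\begin{example}[The law of the norm does not determine the rate]
Let $A_{-1}=S_{-1}$ and
\begin{align*}
A_n=\{x\in S_n;\ \sqrt d\,x_1\ge\rho^{-n/2}\|x\|\}\qquad(0\le n\le2\ell).
\end{align*}
Put $A=\bigcup_{-1\le n<2\ell}A_n$ and $q\propto1_A+\mu(A_{2\ell})1_{S_{2\ell}}$. If $x\in A_n$ with $n\ge0$, then $w_1\ge0$ and $y\in S_{n-1}$ imply $y\in A_{n-1}$. From $S_{-1}$ or $S_{2\ell}$, every proposal in the same shell is accepted. So $a\ge c$ by (\ref{eq:interval}). Chebyshev's inequality gives $\mu(A_n)\le\rho^n$. Testing with the indicator of $S_{2\ell}$, we obtain
\begin{align*}
\Gap(P)\le2M(S_{2\ell}\times A)\le2J(\ell)+2\sum_{n\ge\ell}\rho^n,
\end{align*}
which tends to $0$ as $\ell\to\infty$.

Now consider the spherically symmetric target with the same law of $\|x\|$. Its $\mu$-density is the constant $\Pi(S_n)$ on $S_n$. So it also has $a\ge c$, and its profile is proportional to $\mu(A_n)$ for $-1\le n\le2\ell$ and zero otherwise. As $d\to\infty$, $\mu(A_n)$ tends to the standard normal tail probability at $\rho^{-n/2}$ for each $n\ge0$. The ratios of successive limits are less than $1$ and tend to $0$. Hence $\mu(A_{n+1})\le\theta\mu(A_n)$ for large $d$, with $\theta=\theta(\rho)<1$. By Corollary \ref{cor:hardy}, the gap for this target is bounded below by a constant which depends only on $\rho$.

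Thus two targets can have the same law of $\|x\|$ and the same lower bound on $a$, while their gaps differ by an arbitrarily large factor. By Proposition \ref{prop:iff}, these data decide whether the kernel is geometrically ergodic, but they do not decide the rate uniformly in the dimension.
\end{example}

\end{document}
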